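\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{On the Facial Characterization of Generalized Polyhedral Convex Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} Luan, Yao and Yen proved that a closed convex subset of a locally convex Hausdorff space is generalized polyhedral if it has finitely many faces and nonempty relative interior. We remove the second hypothesis and weaken the first to the absence of an infinite antichain of faces. For metrizable spaces, we then determine which faces have to be counted. Closed faces suffice if and only if the space is isomorphic to $E$ or to $E\times\R^{\N}$ with $E$ a Banach space. Exposed faces suffice if and only if it is isomorphic to a Banach space. In all remaining cases, some closed convex set that is not affine has no proper face of the relevant kind. We also show that, in a Fr\'echet space, a nonempty closed convex set with fewer than continuum many faces has nonempty relative interior.
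\end{quote}

\section{Introduction}

A convex polyhedron can be described from outside, by linear inequalities, or from inside, by its faces. This paper concerns the passage from the second description to the first in infinite dimensions.

\medskip
In $\R^n$ the situation is classical: \textit{the polyhedral convex sets are exactly the closed convex sets with finitely many faces} (Klee \cite[Theorem~2.12]{Klee59}, Rockafellar \cite[Theorem~19.1]{Rock}). There, every face of a closed convex set is closed, and it is enough to count the exposed faces.

\medskip
In a locally convex Hausdorff topological vector space (lcHtvs), the corresponding objects are the \textit{generalized polyhedral convex sets} (gpcs) of Bonnans and Shapiro \cite[Definition~2.195]{BS}. They are cut out of closed affine subspaces by finitely many continuous linear inequalities. Their Minkowski--Weyl representation is due to Luan and Yen \cite{LY}, and their calculus is developed in \cite{LNTY,LNY,LYY}. Luan, Yao and Yen \cite[Theorems~2.4 and~2.6]{LYY} showed that a gpcs has finitely many faces and, conversely, that \textit{a closed convex set with finitely many faces is a gpcs, provided that its relative interior is nonempty}.

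\medskip
Since relative interiors are often empty in infinite dimensions, one would like to dispense with the proviso. One would also like to count only the closed faces, or only the exposed ones, because these are the faces that can usually be computed. We solve the first problem in every lcHtvs and the second in every metrizable one.
\begin{description}
\item{\rm (A)} \textit{In any lcHtvs, a closed convex set with no infinite family of pairwise incomparable faces is a gpcs} (Theorem~\ref{thm_all}).
\item{\rm (B)} \textit{In a Fr\'echet space, a nonempty closed convex set with empty relative interior has continuum many pairwise incomparable faces} (Theorem~\ref{thm_continuum}).
\item{\rm (C)} \textit{In a metrizable lcHtvs $X$, having finitely many closed faces characterizes the gpcs among closed convex sets if and only if $X$ is isomorphic to $E$ or $E\times\R^{\N}$ for a Banach space $E$. For exposed faces, only the Banach spaces remain} (Theorem~\ref{thm_main}).
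\end{description}
The statement about closed faces in (C) is our main result. Its positive half is a theorem of Bishop--Phelps type for closed faces in $E\times\R^{\N}$, a space in which the Bishop--Phelps theorem itself fails. For the negative half we construct, in each of the excluded Fr\'echet spaces, a closed convex set that is not affine and whose nonempty faces are all dense in it. A second construction handles incomplete spaces.

\medskip
Two lines of earlier work are close to ours. Banakh and Hetman \cite{BH} characterized the closed convex sets that are polyhedral in their closed linear hull by the absence of infinite ``hidden'' sets. Their theorem needs no interior point, but it requires a complete linear metric space and fails without completeness. The other line concerns support points. Bishop and Phelps \cite{BP} proved that these are dense in the boundary of a closed convex subset of a Banach space. Sets without support points were found by Klee in $\R^{\N}$ \cite{Klee63}, by Peck in products of nonreflexive Banach spaces \cite{Peck}, and, after work of Klee \cite{Klee58} and of Borwein and Tingley \cite{BT}, by Fonf in every incomplete separable normed space \cite{Fonf}. For normed spaces and Fr\'echet spaces, the statement about exposed faces in (C) follows from these results with little extra work. They do not decide the statement about closed faces: Klee's set in $\R^{\N}$ has no support points, yet the union of its proper closed faces is dense in it by Proposition~\ref{prop_BP}.

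\medskip
Section~2 treats arbitrary faces and contains (A) and (B). The two halves of (C) are proved in Sections~3 and~4. Section~5 gives the resulting criteria in terms of normal cones and subdifferentials.

\section{Arbitrary Faces}

All vector spaces are real, and $\N=\{1,2,\dots\}$. The letter $X$ denotes a lcHtvs with dual $X^*$. A \textit{Fr\'echet space} is a complete metrizable lcHtvs, and an \textit{isomorphism} is a linear homeomorphism.

\begin{Definition}{\rm (See \cite[Definition~2.195]{BS}) A \textit{generalized polyhedral convex set} in $X$ is a set of the form $\{x\in L\mid \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,m\}$, where $L$ is a closed affine subspace, $x_i^*\in X^*$ and $\alpha_i\in\R$.}
\end{Definition}

By \cite[Theorem~2.7]{LY}, as quoted in \cite[Section~2]{LYY}, a nonempty set $D$ is a gpcs if and only if
\begin{equation}\label{rep}
D={\rm conv}\{u_1,\dots,u_k\}+{\rm cone}\{v_1,\dots,v_\ell\}+X_0
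\end{equation}
for some vectors $u_i,v_j$ and some closed linear subspace $X_0$.

\medskip
The \textit{relative interior} $\ri D$ of a convex set $D$ is its interior in $\overline{\aff D}$. If $D$ is closed and $W\subset X$ is open, then
\begin{equation}\label{ri_test}
W\cap\aff D\subset D\quad\Longrightarrow\quad W\cap D\subset\ri D,
\end{equation}
because $W\cap\overline{\aff D}\subset\overline{W\cap\aff D}$.

\begin{Definition}{\rm (See \cite[Section~18]{Rock}) Let $C$ be convex. A \textit{face} of $C$ is a convex set $F\subset C$ that contains both endpoints of a segment in $C$ whenever it contains an inner point of that segment. It is \textit{proper} if $\emptyset\ne F\ne C$. It is \textit{exposed} if it is the set of minimizers on $C$ of some $x^*\in X^*$. An \textit{antichain} is a family of faces none of which contains another.}
\end{Definition}

The smallest face of $C$ containing a point $x\in C$ is
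\begin{equation}\label{minface}
F_C(x)=\{y\in C\mid x+\delta(x-y)\in C\text{ for some }\delta>0\}.
\end{equation}
This formula and the following elementary facts hold in any vector space; see \cite[Sections~2 and~3]{DR1}.
\begin{description}
\item{\rm (F1)} A face of a face of $C$ is a face of $C$, and so is the union of a chain of faces.
\item{\rm (F2)} $F_C(x)=C\cap\aff F_C(x)$.
\item{\rm (F3)} The set $F_C(x)-x$ is absorbing in its linear span. Moreover, $F_C(x)=C$ if and only if $C-x$ is absorbing in its linear span.
\end{description}

Our first theorem removes the interiority hypothesis from \cite[Theorem~2.6]{LYY}.

\begin{Theorem}\label{thm_all}
For a nonempty closed convex set $D\subset X$, the following are equivalent:
\begin{description}
\item{\rm (a)} $D$ is a generalized polyhedral convex set;
\item{\rm (b)} $D$ has finitely many faces;
\item{\rm (c)} every antichain of faces of $D$ is finite.
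\end{description}
\end{Theorem}

We need a lemma, which refines the separation argument of \cite[Theorem~2.6]{LYY}.

\begin{Lemma}\label{lem_body}
Let $K\subset X$ be closed and convex with $\ri K\ne\emptyset$. If every antichain of exposed faces of $K$ is finite, then $K$ is a gpcs. If $K$ has no proper exposed face, then $K$ is affine.
\end{Lemma}
\noindent{\bf Proof.} Assume that $0\in\ri K$ and put $Y=\overline{\spn K}$. By (F3), proper faces do not meet $\ri K$. By (F1) and Zorn's lemma, each proper face therefore lies in a maximal proper face.

Let $G$ be a maximal proper face. Separating $G$ from $\ri K$ in $Y$ and extending the functional to $X$ \cite[Theorems~3.4 and~3.6]{Rudin}, we obtain $x_G^*\in X^*$ with $x_G^*<1$ on $\ri K$ and $x_G^*\ge1$ on $G$. Then $x_G^*\le 1$ on $K$, so $\{x\in K\mid\langle x_G^*,x\rangle=1\}$ is a proper exposed face containing $G$. It equals $G$ by maximality. Thus the maximal proper faces form an antichain $\mathcal G$ of exposed faces.

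Let $y\in Y\setminus K$ and $t=\max\{s\in[0,1]\mid sy\in K\}$. Then $0<t<1$, and $0\notin F_K(ty)$ by \eqref{minface}. Hence $ty$ belongs to some $G\in\mathcal G$, and $\langle x_G^*,y\rangle=1/t>1$. Consequently,
$$K=\{y\in Y\mid\langle x_G^*,y\rangle\le1\ \text{ for all }G\in\mathcal G\},$$
which gives both assertions. $\hfill\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm_all}.} The implication (a)$\Rightarrow$(b) is \cite[Theorem~2.4]{LYY}, and (b)$\Rightarrow$(c) is trivial. Assume (c).

Since $D$ is closed and convex, $X_0=\{v\mid D+\R v\subset D\}$ is a closed linear subspace containing the direction of every line in $D$. Let $V$ be an algebraic complement of $X_0$ and put $C=D\cap V$. Then $D=C+X_0$, and $C$ contains no line and meets every line in a closed set. If $F$ is a face of $C$, then $F+X_0$ is a face of $D$ whose intersection with $V$ is $F$. So every antichain of faces of $C$ is finite.

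\medskip
\noindent{\sc Claim.} \textit{For each $x\in C$, the face $F_C(x)$ is a finite-dimensional polyhedron.}

Put $K=F_C(x)-x$ and give $Y=\spn K$ its finest locally convex topology. By (F3), the Minkowski functional $\mu$ of $K$ is finite on $Y$, and hence continuous. By (F2), $K$ meets every line in a closed set, so $K=\{\mu\le1\}$. Thus $K$ is closed and has nonempty interior in $Y$. By (F1) and Lemma~\ref{lem_body}, $K$ is defined in $Y$ by finitely many linear inequalities. The common kernel of the corresponding functionals is contained in $K$, which contains no line. This kernel is therefore trivial, and $\dim Y<\infty$. The claim follows.

\medskip
A finite-dimensional closed convex set without lines is generated by its extreme points and the directions of its half-line faces \cite[Theorem~18.5]{Rock}. So each $F_C(x)$ lies in the affine hull $M$ of the union of all faces of $C$ of dimension $0$ or $1$. The faces of dimension $0$ form an antichain, and so do those of dimension $1$. Hence both families are finite, and $\dim M<\infty$.

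It follows that $C\subset M$ is finite-dimensional, so $C=F_C(x)$ for any $x$ in its nonempty relative interior. By the claim and \cite[Theorem~19.1]{Rock}, $C$ is generated by finitely many points and directions. Thus $D=C+X_0$ has the form \eqref{rep}. $\hfill\Box$

\medskip
In a Fr\'echet space, a much weaker bound on the number of faces already produces a relative interior point.

\begin{Theorem}\label{thm_continuum}
Let $D$ be a nonempty closed convex subset of a Fr\'echet space. If $\ri D=\emptyset$, then $D$ has an antichain of faces of cardinality $2^{\aleph_0}$.
\end{Theorem}
\noindent{\bf Proof.} The sets
$$R_n=\{(x,y)\in D\times D\mid x+n^{-1}(x-y)\in D\}\quad(n\in\N)$$
are closed and increase with $n$. By \eqref{minface}, $y\in F_D(x)$ if and only if $(x,y)\in\bigcup_nR_n$.

\medskip
\noindent{\sc Claim.} \textit{Each $R_n$ is nowhere dense in $D\times D$.}

Suppose that $U\times V\subset R_n$, where $U,V$ are nonempty and open in $D$. Let $x\in U$, so that $V\subset F_D(x)$. Given $v\in V$ and $d\in D$, we have $v+t(d-v)\in V$ for small $t>0$, whence $d\in F_D(x)$. Thus $F_D(x)=D$ for every $x\in U$.

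Choose $x_0\in U$ and an open convex set $W\ni x_0$ with $W\cap D\subset U$. Suppose that some $w\in W\cap\aff D$ lies outside $D$. Then $[x_0,w]\cap D=[x_0,x]$ with $x\in U$ and $x\neq w$. But (F3) gives $x+t(w-x)\in D$ for some $t\in(0,1)$, a contradiction. Hence $W\cap\aff D\subset D$, and $x_0\in\ri D$ by \eqref{ri_test}. This contradicts the hypothesis and proves the claim.

\medskip
We conclude with the Kuratowski--Mycielski argument (compare \cite[Theorem~19.1]{Kechris}). Fix a complete compatible metric on $D$. By induction on $n$, choose nonempty sets $U_s$ $(s\in\{0,1\}^n)$, open in $D$ and of diameter at most $1/n$, such that the closure of each lies in its predecessor and
$$(U_s\times U_t)\cap R_n=\emptyset\quad\text{for distinct }s,t\in\{0,1\}^n.$$
The claim allows us to achieve the last condition by shrinking the sets for one ordered pair at a time. Each $\sigma\in\{0,1\}^{\N}$ determines a point $x_\sigma\in\bigcap_nU_{\sigma|n}$. If $\sigma\ne\tau$, then $(x_\sigma,x_\tau)\notin R_n$ for all large $n$, so $x_\tau\notin F_D(x_\sigma)$. The faces $F_D(x_\sigma)$ form the required antichain. $\hfill\Box$

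\begin{Remark}{\rm The cardinal in Theorem~\ref{thm_continuum} is optimal. The compact set $\{x\in\ell_2\mid\sum_n n^2x_n^2\le1\}$ has empty relative interior. It is affinely isomorphic to a Hilbert ball, so its proper faces are singletons, and it has exactly $2^{\aleph_0}$ faces.}
\end{Remark}

\section{Closed Faces and Exposed Faces}

The faces $F_D(x)$ used so far need not be closed. This raises a question: \textit{in which spaces can Theorem~\ref{thm_all}{\rm(b)} be tested on closed faces, or on exposed faces, alone?} The next theorem answers it for metrizable spaces.

\begin{Theorem}\label{thm_main}
For a metrizable lcHtvs $X$, the following are equivalent:
\begin{description}
\item{\rm (a)} every closed convex subset of $X$ with finitely many closed faces is a gpcs;
\item{\rm (b)} every nonempty closed convex subset of $X$ that is not affine has a proper closed face;
\item{\rm (c)} $X$ is isomorphic to $E$ or to $E\times\R^{\N}$ for some Banach space $E$.
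\end{description}
If ``closed face'' is replaced by ``exposed face'', then each of {\rm (a)} and {\rm (b)} holds if and only if $X$ is isomorphic to a Banach space.
\end{Theorem}

We prove (c)$\Rightarrow$(a)$\Rightarrow$(b) here and (b)$\Rightarrow$(c) in Section~4. The first implication rests on the following density result, whose last sentence is the Bishop--Phelps theorem \cite{BP}.

\begin{Proposition}\label{prop_BP}
Let $X=E$ or $X=E\times\R^{\N}$ with $E$ a Banach space, and let $D\subset X$ be closed and convex. Then every point of $D\setminus\ri D$ lies in the closure of the union of the proper closed faces of $D$. If $X=E$, proper exposed faces suffice.
\end{Proposition}

Two known tools are required. The first is the Br{\o}ndsted--Rockafellar theorem \cite{BR} (see \cite[Theorem~3.17]{Phelps}), applied to an indicator function.

\begin{Lemma}\label{lem_BR}
Let $C$ be a closed convex subset of a Banach space $Z$. Let $z_0\in C$, $\varphi\in Z^*$ and $\delta,\lambda>0$ satisfy $\varphi(z_0)\le\inf_C\varphi+\delta$. Then there are $z\in C$ and $\psi\in Z^*$ with
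$$\psi(z)=\min_C\psi,\qquad\|z-z_0\|\le\delta/\lambda,\qquad\|\psi-\varphi\|\le\lambda.$$
\end{Lemma}

The second belongs to the classical structure theory of Fr\'echet spaces (compare \cite{BPR}); we prove the form that we use. For a continuous seminorm $p$ on $X$, let $X_p^*$ be the space of linear functionals dominated by a multiple of $p$. Let $E_p$ be the completion of the normed space $X/\ker p$, and let $\pi_p:X\to E_p$ be the canonical map.

\begin{Lemma}\label{lem_split}
Let $X$ be a Fr\'echet space. Suppose that the classes of an at most countable family $(e_j^*)_{j\in J}$ in $X^*$ form a Hamel basis of $X^*/X_p^*$. Then
$$\Phi x=\big(\pi_px,(\langle e_j^*,x\rangle)_{j\in J}\big)$$
defines an isomorphism of $X$ onto $E_p\times\R^J$.
\end{Lemma}
\noindent{\bf Proof.} The map $\Phi$ is continuous. The adjoint of $\pi_p$ maps $E_p^*$ bijectively onto $X_p^*$, and the dual of $\R^J$ consists of the finite linear combinations of coordinates. So $\Phi^*$ is bijective. Hence $\Phi$ is injective and has dense range, and $\Phi^{-1}:\Phi(X)\to X$ maps bounded sets to weakly bounded sets. Weakly bounded sets are bounded \cite[Theorem~3.18]{Rudin} and $\Phi(X)$ is metrizable, so $\Phi^{-1}$ is continuous \cite[Theorem~1.32]{Rudin}. Thus $\Phi(X)$ is complete. Being dense, it is the whole product. $\hfill\Box$

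\medskip
The faces in Proposition~\ref{prop_BP} will be the sets of minimizers of lower semicontinuous affine functions that may take the value $+\infty$. Such functions are familiar from Choquet's theory of caps \cite{PhelpsChoquet}.

\medskip
\noindent{\bf Proof of Proposition~\ref{prop_BP}.} After a translation, the given point is $0\in D\setminus\ri D$.

First, we adapt the coordinates to $D$. Let $p(x)$ be the norm of the $E$-component of $x$. Then $X^*/X_p^*$ has at most countable dimension. Among the functionals in $X^*$ that are bounded below on $D$, choose a maximal family $(e_j^*)_{j\in J}$ that is linearly independent modulo $X_p^*$. Complete it to a basis modulo $X_p^*$ by a family indexed by $J'$. Lemma~\ref{lem_split} identifies $X$ with $E\times\R^J\times\R^{J'}$.

By maximality, every functional in $X^*$ that is bounded below on $D$ vanishes on the last factor. Since $D$ is an intersection of closed half-spaces, $D=D'\times\R^{J'}$ for a closed convex set $D'$. Taking the product with $\R^{J'}$ preserves relative interiors and proper closed faces. We may therefore assume that $X=E\times\R^J$ with $J\subset\N$ and that, for some constants $c_j\ge0$,
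\begin{equation}\label{lower}
x_j\ge-c_j\quad\text{for all }x=(x_E,(x_j))\in D\text{ and }j\in J.
\end{equation}
All indices $j$ below range over $J$, which is empty if $X=E$.

Next, we choose an auxiliary Banach space. By \eqref{ri_test} there are points $w^n\in(\spn D)\setminus D$ with $w^n\to0$. Put $m_j=\sup_n|w_j^n|<\infty$, and take $s^1,s^2,\dots\in D$ whose span contains every $w^n$. Define
$$\varepsilon_j=2^{-j}\Big(1+c_j+m_j+\sum_{i=1}^j|s_j^i|\Big)^{-1},\qquad \|x\|=\|x_E\|_E+\sum_j\varepsilon_j|x_j|.$$
Then $Z=\{x\in X\mid\|x\|<\infty\}$ is a Banach space continuously embedded in $X$, and $C=D\cap Z$ is closed and convex in $Z$. All $s^i$ belong to $C$, so all $w^n$ belong to $Y=\spn C$. Moreover, $\sum_j\varepsilon_jc_j<\infty$, and $\|w^n\|\to0$ by dominated convergence.

Fix $\eta>0$. Choose $w=w^n$ with $\|w\|\le\eta$, and $N$ with $\sum_{j>N}\varepsilon_jc_j\le\eta$. By separation in $X$, there is $x^*\in X^*$ with
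$$\langle x^*,w\rangle<\inf_Dx^*\le0.$$
In particular $x^*|_Y\ne0$. Normalize $x^*$ so that its restriction to $(Y,\|\cdot\|)$ has norm one. Then $\inf_Dx^*\ge-\eta$. By \eqref{lower}, the functional
$$\varphi(x)=\langle x^*,x\rangle+\frac12\sum_{j>N}\varepsilon_jx_j\quad(x\in Z)$$
satisfies $\varphi(0)\le\inf_C\varphi+2\eta$. Lemma~\ref{lem_BR} with $\lambda=1/4$ yields $\psi\in Z^*$ and a minimizer $z$ of $\psi$ on $C$ such that
$$\|z\|\le8\eta,\qquad\|\psi-\varphi\|\le1/4.$$
Let $G$ be the set of minimizers of $\psi$ on $C$. Since $\|\psi-x^*|_Z\|\le3/4$, the functional $\psi$ does not vanish on $Y$. As $0\in C$, it is not constant on $C$. So $z\in G\ne D$.

\medskip
\noindent{\sc Claim.} \textit{$G$ is a face of $D$ and is closed in $X$.}

Write $\psi(x)=\langle e^*,x_E\rangle+\sum_jb_j\varepsilon_jx_j$, where $e^*\in E^*$ and $(b_j)$ is bounded. Only finitely many coordinates $x_j$ occur in $x^*$. Hence $1/4\le b_j\le3/4$ for all but finitely many $j$. For $x\in D$, set
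$$\Psi(x)=\langle e^*,x_E\rangle+\sum_jb_j\varepsilon_j(x_j+c_j)-\sum_jb_j\varepsilon_jc_j.$$
Outside a fixed finite set of indices, the terms of the first series are nonnegative on $D$. Thus $\Psi:D\to(-\infty,+\infty]$ is lower semicontinuous for the topology of $X$, and
$$\Psi((1-t)x+ty)=(1-t)\Psi(x)+t\Psi(y)\quad(x,y\in D,\ 0<t<1).$$
We have $\Psi=\psi$ on $C$. On $D\setminus C$ we have $\Psi=+\infty$, because $x_j+c_j\ge|x_j|-c_j$ and $b_j\geq 1/4$ for large $j$. So $G$ is the set of minimizers of $\Psi$ on $D$. It is closed by lower semicontinuity, and it is a face by the last displayed identity. This proves the claim.

\medskip
As $\eta\to0$, the points $z$ tend to $0$ in $Z$, hence in $X$. If $X=E$, then $Z=X$ and $G$ is exposed by $\psi$. $\hfill\Box$

\medskip
\noindent{\bf Proof of (c)$\Rightarrow$(a)$\Rightarrow$(b) in Theorem~\ref{thm_main}.} Assume (c). Let $D$ be a nonempty closed convex set whose proper closed faces are $G_1,\dots,G_m$. Pick $x_i\in D\setminus G_i$ and let $\bar x$ be the arithmetic mean of these points; if $m=0$, take any $\bar x\in D$. A face containing $\bar x$ contains every $x_i$, so $\bar x$ lies outside the closed set $\bigcup_iG_i$. By Proposition~\ref{prop_BP}, $\bar x\in\ri D$. Exposed faces are closed, so $D$ is a gpcs by Lemma~\ref{lem_body}. If $X$ is a Banach space, the same argument applies to the list of proper exposed faces.

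Now assume (a), in either version, and let $D$ be a nonempty closed convex set with no proper face of the corresponding kind. Then $D$ is a gpcs, so $\ri D\neq\emptyset$ by \cite[Proposition~2.197]{BS}. By Lemma~\ref{lem_body}, $D$ is affine. $\hfill\Box$

\medskip
For bounded sets, completeness of the space is enough. By a \textit{polytope} we mean the convex hull of a finite set.

\begin{Corollary}\label{cor_bounded}
In a Fr\'echet space, a bounded closed convex set with finitely many closed faces is a polytope.
\end{Corollary}
\noindent{\bf Proof.} Let $D\neq\emptyset$ be such a set. We use the standard embedding of a bounded set into a Banach space. Let $(p_k)$ be seminorms defining the topology, and put $\varepsilon_k=2^{-k}(1+\sup_Dp_k)^{-1}$. The space $Z$ of all $x$ with $\|x\|:=\sum_k\varepsilon_kp_k(x)<\infty$ is a Banach space continuously embedded in $X$, and $D$ is closed and bounded in $Z$. Since
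$$\|x-y\|\le\sum_{k\le N}\varepsilon_kp_k(x-y)+2^{1-N}\quad(x,y\in D,\ N\in\N),$$
the two topologies agree on $D$. So the exposed faces of $D$ in $Z$ are closed in $X$, and there are finitely many of them. By the Banach case just proved, $D$ has the form \eqref{rep}. Boundedness forces the last two summands to be trivial. $\hfill\Box$

\section{Convex Sets Without Proper Closed Faces}

A metrizable space that violates condition (c) of Theorem~\ref{thm_main} may be complete or incomplete. The two cases call for different constructions, and we start with the complete one.

\begin{Theorem}\label{thm_dense}
Let $X$ be a Fr\'echet space that is not isomorphic to $E$ or to $E\times\R^{\N}$ for any Banach space $E$. Then $X$ contains a nonempty closed convex set $D$ that is not affine and whose nonempty faces are all dense in $D$.
\end{Theorem}

The following lemma supplies the functionals from which $D$ will be built.

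\begin{Lemma}\label{lem_interp}
Let $p\le q$ be continuous seminorms on $X$ with $\dim(X_q^*/X_p^*)=\infty$. There are $y_n^*\in X^*$ with $|\langle y_n^*,\cdot\rangle|\le n^{-2}q$ $(n\in\N)$ that have the following property. For every finitely supported real sequence $(\gamma_n)$ and every $\varepsilon>0$, some $w\in X$ satisfies
$$p(w)<\varepsilon\quad\text{and}\quad\langle y_n^*,w\rangle=\gamma_n\ \text{ for all }n\in\N.$$
\end{Lemma}
\noindent{\bf Proof.} We choose $y_j^*$ and vectors $w_{1,j},\dots,w_{j,j}$ by induction on $j$. The functionals in $X_q^*$ that vanish at all previously chosen vectors form a subspace of finite codimension. This subspace cannot lie in $X_p^*+\spn\{y_1^*,\dots,y_{j-1}^*\}$, which has infinite codimension in $X_q^*$. Take $y_j^*$ in the former and outside the latter, scaled so that $|\langle y_j^*,\cdot\rangle|\le j^{-2}q$.

The image of $\{p<1/j\}$ under $(y_1^*,\dots,y_j^*)$ is a convex subset of $\R^j$. If it were not all of $\R^j$, it would lie in a half-space. A nontrivial linear combination of $y_1^*,\dots,y_j^*$ would then be bounded above on $\{p<1/j\}$ and so belong to $X_p^*$, contrary to the construction. Hence there are vectors $w_{n,j}$ with $p(w_{n,j})<1/j$ and $\langle y_m^*,w_{n,j}\rangle=\delta_{mn}$ for $m,n\le j$.

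The choice of the later functionals makes this equality valid for $m>j$ as well. It remains to take $w=\sum_{n\le j}\gamma_nw_{n,j}$ with $j$ large. $\hfill\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm_dense}.} Let $p_1\le p_2\le\cdots$ be nonzero seminorms defining the topology, so that $X^*=\bigcup_kX_{p_k}^*$. By Lemma~\ref{lem_split}, every $X^*/X_{p_k}^*$ has uncountable dimension. After passing to a subsequence, we thus have $\dim(X_{p_{k+1}}^*/X_{p_k}^*)=\infty$ for all $k$. Let $(y_{k,n}^*)_{n\in\N}$ be given by Lemma~\ref{lem_interp} for $p=p_k$ and $q=p_{k+1}$.

The map $\nu(k,n)=2^{k-1}(2n-1)+1$ is a bijection of $\N\times\N$ onto $\N\setminus\{1\}$, and $\nu(k,n)>k$. Choose a nonzero $u_1\in X_{p_1}^*$ and define continuous affine functions recursively by
\begin{equation}\label{tree}
u_{\nu(k,n)}(x)=u_k(x)-\frac1n+\langle y_{k,n}^*,x\rangle.
\end{equation}
By induction, the linear part of $u_m$ belongs to $X_{p_m}^*$. Also,
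\begin{equation}\label{limit}
\lim_{n\to\infty}u_{\nu(k,n)}(x)=u_k(x)\quad(x\in X,\ k\in\N).
\end{equation}
Consider the closed convex set
$$D=\{x\in X\mid u_m(x)\ge0\ \text{ for all }m\in\N\}.$$
None of these constraints is ever active. Indeed, if $x\in D$ and $k\in\N$, then \eqref{tree} gives, for large $n$,
\begin{equation}\label{strict}
u_k(x)\ge\frac1n-\frac{p_{k+1}(x)}{n^2}>0.
\end{equation}

Put $S_k=\{1\}\cup\{\nu(i,n)\mid i<k,\ n\in\N\}$. These sets increase, and $k\in S_k$. By \eqref{tree} and the bounds on $y_{i,n}^*$, there are constants $L_k$ such that
\begin{equation}\label{lip}
|u_m(x)-u_m(x')|\le L_k\,p_k(x-x')\quad(m\in S_k,\ x,x'\in X).
\end{equation}
Call a sequence $b=(b_m)$ of positive numbers \textit{admissible} if $\lim_nb_{\nu(k,n)}=b_k$ for every $k$. For such a sequence, let $O_k(b)$ be the set of all $x\in X$ for which there is $\rho>0$ with
$$\rho\le u_m(x)\le b_m-\rho\quad\text{for all }m\in S_k.$$

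\noindent{\sc Claim 1.} \textit{If $x\in O_k(b)$ and $\varepsilon>0$, there is $x'\in O_{k+1}(b)$ with $p_k(x'-x)<\varepsilon$.}

We have $0<u_k(x)<b_k$. By \eqref{limit} and admissibility, there is $N$ such that the numbers $u_{\nu(k,n)}(x)$ and $b_{\nu(k,n)}-u_{\nu(k,n)}(x)$ with $n>N$ have a common positive lower bound. Set
$$\gamma_n=\tfrac12b_{\nu(k,n)}-u_{\nu(k,n)}(x)\ \ (n\le N),\qquad\gamma_n=0\ \ (n>N).$$
Define $a_m=u_m(x)$ for $m\in S_k$, and $a_{\nu(k,n)}=u_{\nu(k,n)}(x)+\gamma_n$ for $n\in\N$. Then some $\rho>0$ satisfies $\rho\le a_m\le b_m-\rho$ for all $m\in S_{k+1}$.

By Lemma~\ref{lem_interp}, there is $w$ with $p_k(w)<\varepsilon$, $L_kp_k(w)\le\rho/2$, and $\langle y_{k,n}^*,w\rangle=\gamma_n$ for all $n$. Formula \eqref{tree} gives
$$u_{\nu(k,n)}(x+w)-a_{\nu(k,n)}=u_k(x+w)-u_k(x).$$
Together with \eqref{lip}, this shows that $|u_m(x+w)-a_m|\le\rho/2$ for all $m\in S_{k+1}$. So $x'=x+w$ belongs to $O_{k+1}(b)$.

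\medskip
\noindent{\sc Claim 2.} \textit{If $y\in O_k(b)$ and $\varepsilon>0$, there is $z\in D$ with $p_k(z-y)\le\varepsilon$ and $u_m(z)\le b_m$ for all $m\in\N$.}

Start from $x^k=y$ and use Claim~1 to obtain $x^j\in O_j(b)$ with $p_j(x^{j+1}-x^j)<2^{-j}\varepsilon$ for $j\ge k$. Since the seminorms increase, this is a Cauchy sequence, and its limit $z$ satisfies $p_k(z-y)\le\varepsilon$. For each $m$, we have $0<u_m(x^j)<b_m$ when $j$ is large. Hence $0\le u_m(z)\le b_m$.

\medskip
Apply Claim~2 with $k=1$ and $b_m\equiv1$, for which $O_1(b)=\{0<u_1<1\}$. It shows that $D\ne\emptyset$ and that the closure of $u_1(D)$ contains $[0,1]$. Thus $u_1$ is nonconstant and bounded below on $D$, so $D$ is not affine.

\medskip
\noindent{\sc Claim 3.} \textit{For every $x\in D$, the face $F_D(x)$ is dense in $D$.}

Let $y\in D$, $k\in\N$ and $\varepsilon>0$. The set $S_k$ consists of $1$ and finitely many sequences $\nu(i,\cdot)$. By \eqref{limit} and \eqref{strict}, the families $(u_m(x))_{m\in S_k}$ and $(u_m(y))_{m\in S_k}$ are therefore bounded and bounded away from zero. Choose $M>1$ with
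$$M\inf_{m\in S_k}u_m(x)>\sup_{m\in S_k}u_m(y).$$
The sequence $b_m=Mu_m(x)$ $(m\in\N)$ is admissible by \eqref{limit} and \eqref{strict}, and $y\in O_k(b)$. Claim~2 provides $z\in D$ with $p_k(z-y)\le\varepsilon$ and $u_m(z)\le Mu_m(x)$ for all $m$. Hence
$$u_m\Big(x+\frac{x-z}{M-1}\Big)=\frac{Mu_m(x)-u_m(z)}{M-1}\ge0\quad(m\in\N),$$
and $z\in F_D(x)$ by \eqref{minface}.

\medskip
Every nonempty face contains some $F_D(x)$, so the theorem follows. $\hfill\Box$

\begin{Remark}{\rm Theorem~\ref{thm_dense} applies to every nonnormable Fr\'echet space with a continuous norm, such as $C^\infty[0,1]$, since $\R^{\N}$ has no continuous norm. In the terminology of D\'iaz Mill\'an and Roshchina \cite{DR2}, the set $D$ coincides with its face relative interior. By Corollary~\ref{cor_bounded}, no such set can be bounded.}
\end{Remark}

Bounded examples do exist in incomplete spaces. As in the work on supportless sets \cite{BT,Fonf,Klee58}, the idea is to intersect $X$ with a suitable convex subset of its completion. Here all proper closed faces of the intersection must be ruled out.

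\begin{Theorem}\label{thm_incomplete}
Every incomplete metrizable lcHtvs $X$ contains a precompact closed convex set that has more than one point and no proper closed face.
\end{Theorem}
\noindent{\bf Proof.} Let $p_1\le p_2\le\cdots$ define the topology of the completion $\widehat X$. Take $z\in\widehat X\setminus X$ and $x^n\in X$ with $p_n(x^n-z)\le4^{-n}$. The vectors $v_n=2^{n+1}(x^{n+1}-x^n)\in X$ tend to $0$. So $Tt=\sum_nt_nv_n$ defines a linear map $T:\ell_1\to\widehat X$.

Give the closed unit ball $B$ of $\ell_1$ the compact topology of coordinatewise convergence. The restriction of $T$ to $B$ is continuous, because the series converges uniformly on $B$. For $c=(2^{-n-1})_{n\in\N}$ we have $\|c\|_1=1/2$ and $Tc=z-x^1\notin X$. Put
$$P=\{t\in B\mid T(t-c)\in X\},\qquad D=T(P-c)=T(B-c)\cap X.$$
Since $T(B-c)$ is compact and convex, $D$ is precompact, convex and closed in $X$. It contains $0$ and all $v_n/2$, so it has more than one point. The set $P$ is convex and has two further properties. Every $t\in P$ has infinite support, since otherwise $Tc=Tt-T(t-c)\in X$. Also, a point of $B$ that differs from a point of $P$ in finitely many coordinates belongs to $P$.

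Let $G$ be a nonempty closed face of $D$. Then $Q=\{t\in P\mid T(t-c)\in G\}$ is a nonempty face of $P$, closed in $P$. Fix $t\in Q$ and an index $i$ with $t_i\ne0$. For $n>i$ with $t_n\ne0$, put
$$h^n=|t_i|\big(\sgn(t_n)e_n-\sgn(t_i)e_i\big),$$
where $(e_n)$ is the unit vector basis of $\ell_1$. If $-|t_n|/|t_i|\le s\le1$, then $\|t+sh^n\|_1=\|t\|_1$, so $t+sh^n\in P$. As $t$ is an inner point of this segment, $t+h^n\in Q$.

When $n\to\infty$ through the support of $t$, the points $t+h^n$ converge coordinatewise to $t'=t-t_ie_i\in P$. Thus $t'\in Q$ and $\|t'\|_1<1$. For any $r\in P$, the point $t'+\delta(t'-r)$ then belongs to $P$ for small $\delta>0$, so $r\in Q$ by \eqref{minface}. Hence $Q=P$ and $G=D$. $\hfill\Box$

\medskip
\noindent{\bf Proof of (b)$\Rightarrow$(c) in Theorem~\ref{thm_main}.} If (c) fails, then Theorem~\ref{thm_dense} or Theorem~\ref{thm_incomplete} provides a nonempty closed convex set that is not affine and has no proper closed face. This set has no proper exposed face either.

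For the version with exposed faces, it remains to exclude $E\times\R^{\N}$. By Klee's theorem \cite{Klee63}, there is a nonempty closed convex set $K\subsetneq\R^{\N}$ on which no nonzero continuous linear functional attains its supremum. This set is not affine, since a proper closed affine subspace lies in a closed hyperplane. So $\{0\}\times K\subset E\times\R^{\N}$ is not affine and has no proper exposed face. $\hfill\Box$

\medskip
Corollary~\ref{cor_bounded} and Theorem~\ref{thm_incomplete} together give the bounded counterpart of Theorem~\ref{thm_main}.

\begin{Corollary}
A metrizable lcHtvs is complete if and only if each of its bounded closed convex subsets with finitely many closed faces is a polytope.
\end{Corollary}

\section{Dual Characterizations}

Theorem~\ref{thm_main} also yields converses to the formulas for normal cones and subdifferentials in \cite[Section~4]{LYY}. For a convex set $D$ and $x\in D$, write
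$$N_D(x)=\{x^*\in X^*\mid\langle x^*,u-x\rangle\le0\ \text{ for all }u\in D\}.$$
For a proper convex function $f$ and $x\in\dom f$, write
$$\partial f(x)=\{x^*\in X^*\mid\langle x^*,u-x\rangle\le f(u)-f(x)\ \text{ for all }u\in X\}.$$
As in \cite[Definition~3.1]{LYY}, $f$ is called \textit{generalized polyhedral convex} when its epigraph is a gpcs.

\begin{Theorem}
Let $X$ be a Banach space.
\begin{description}
\item{\rm (a)} A nonempty closed convex set $D\subset X$ is a gpcs if and only if the family $\{N_D(x)\mid x\in D\}$ is finite.
\item{\rm (b)} A proper lower semicontinuous convex function $f$ on $X$ is generalized polyhedral convex if and only if the family $\{\partial f(x)\mid x\in\dom f\}$ is finite.
\end{description}
Both statements fail in every metrizable lcHtvs that is not isomorphic to a Banach space.
\end{Theorem}
\noindent{\bf Proof.} In the generalized polyhedral case, $N_D(x)$ and $\partial f(x)$ depend only on which of finitely many indices are active at $x$ \cite[Proposition~4.2 and Theorem~4.14]{LYY}. This gives both necessity statements.

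Suppose that $D$ has finitely many normal cones. The face exposed by $x^*$ is $\{x\in D\mid -x^*\in N_D(x)\}$, which is a union of level sets of the map $N_D$. So $D$ has finitely many exposed faces and is a gpcs by Theorem~\ref{thm_main}.

Suppose next that $\partial f$ takes finitely many values, and select one element from each nonempty value, obtaining $x_1^*,\dots,x_m^*$. Put $\beta_i=\min_X(f-x_i^*)$. The set $\{x\mid x_i^*\in\partial f(x)\}$ equals $\{f-x_i^*\le\beta_i\}$ and is closed. The union of these $m$ sets is the set of points where $f$ is subdifferentiable, which is dense in $\dom f$ by \cite{BR}. Hence this union equals $\dom f$. It follows that $\dom f$ is closed and
$$f(x)=\max_{1\le i\le m}\big(\langle x_i^*,x\rangle+\beta_i\big)\quad(x\in\dom f).$$
If $x^*\in\partial f(x)$, then $v^*\in N_{\dom f}(x)$ if and only if $x^*+tv^*\in\partial f(x)$ for all $t\ge0$. So $\partial f(x)$ determines $N_{\dom f}(x)$, and $\dom f$ is a gpcs by (a). The displayed formula now shows that the epigraph of $f$ is a gpcs.

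Finally, in any other metrizable lcHtvs, the proof of Theorem~\ref{thm_main} provides a nonempty closed convex set $D$ that has no proper exposed face and is not a gpcs. For each $x\in D$, the cone $N_D(x)$ consists exactly of the functionals that are constant on $D$. Thus $D$ violates (a), and its indicator function violates (b). $\hfill\Box$

\end{document}
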